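# Every Consistent Kernel Is Built from Gaussians and Connectivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel methods can follow elongated clusters when the similarity of two objects depends on the rest of the data. Kernels that depend on distance alone were classified by Schoenberg in 1938. In this paper we classify the *data-dependent* Mercer kernels that are *consistent*: no similarity decreases when one dataset is mapped into another without increasing distances. No continuity or functional form is assumed. There are three main results: (i) on Euclidean data of arbitrary dimension, every consistent kernel is a mixture of Gaussian kernels, each restricted to the single linkage clusters at some threshold; (ii) if the feature vectors scale with the data, only combinations of the linear kernel and the connectivity kernel of Fischer, Roth and Buhmann remain; (iii) if elongated structures are to become compact, only functions of the path-based distance remain, already in three dimensions. We also give the classification for every $\ell_p$ norm and for general pairwise data.

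## 1 Introduction

Many clustering methods first compute a Mercer kernel and then look for compact groups in its feature space. The kernel therefore decides which structures can be found. Spectral clustering [13] starts from the Gaussian kernel, which sees two objects at a time. Schoenberg [15] showed that the continuous functions of Euclidean distance that are Mercer kernels in every dimension are exactly the mixtures of Gaussians. Bretagnolle, Dacunha-Castelle and Krivine [1] extended this to $L_p$. The *connectivity kernel* of Fischer, Roth and Buhmann [9] is of a different kind. It compares two objects by the longest step on the best path between them, so it depends on the whole dataset. It contracts elongated structures and has no width parameter, but a thin bridge suffices to join two clusters. Softer path distances [4, 10] also take the length of the bridge into account, and in general they lose the Mercer property. Geodesic Gaussian kernels have a similar defect [8]. It is natural to ask which other data-dependent Mercer kernels exist.

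The closest earlier results concern partitions and dendrograms. Following Jardine and Sibson [11] and Kleinberg [12], Carlsson and Mémoli [2, 3] required a method to respect all maps that do not increase distances. They showed that this essentially singles out single linkage. Culbertson, Guralnik and Stiller [5] proved that no projection onto cut metrics or tree metrics meets the same requirement. The characterizations of single linkage rest on transitivity, which kernels lack. Indeed, the Gaussian kernel meets the requirement as well.

In this paper we determine all Mercer kernels that meet it. Let $u_X(x,y)$ be the path-based distance of [9]. For distinct points of a Euclidean dataset $X$, the answer is

$$k_X(x,y)=\int_{[0,\infty)} e^{-s|x-y|^2}\,d\mu_{u_X(x,y)}(s),$$

where $(\mu_r)_{r>0}$ is a nonincreasing family of positive measures. Thus the remaining data can influence the similarity of two objects through one number only, and this number is the path-based distance. Constant families give Schoenberg's kernels, and kernels with values in $\{0,1\}$ give single linkage.

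As a consequence, ordinary $K$-means and clustering with the connectivity kernel are the two extreme cases among all consistent methods whose features scale with the data. Two ingredients of the proof are classical: averaging over many independent directions [1, 15], and complete bipartite configurations as tests of Euclidean embeddability [6, 7]. The main new step is a gluing construction that transfers similarity from an arbitrary dataset to an arbitrarily long path.

## 2 Clustering by Consistent Kernels

Fix $1\le p<\infty$ and write $|\cdot|$ for the $\ell_p$ norm. The main case is $p=2$. A *dataset* is a finite nonempty subset $X$ of some $\mathbb R^n$. Its *path-based distance* is

$$u_X(x,y)=\min_{x=z_0,\dots,z_m=y}\ \max_i|z_i-z_{i+1}|,\tag{1}$$

where all $z_i$ lie in $X$, and $u_X(x,x)=0$. The relation $u_X\le r$ is an equivalence, whose classes are the single linkage clusters at threshold $r$. For $r>0$, we have $u_X(x,y)\ge r$ exactly when $X$ splits into sets $P\ni x$ and $Q\ni y$ with $\operatorname{dist}(P,Q)\ge r$.

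A *contraction* is a map that increases no distance. It need not be injective or surjective. Contractions do not increase $u$.

**Definition 1.** A *kernel rule* assigns to every dataset $X$ a real symmetric positive semidefinite (PSD) matrix $k_X$ indexed by $X$. It is *consistent* if every contraction $f:X\to Y$ satisfies

$$k_Y(f(x),f(y))\ge k_X(x,y)\qquad\text{for all }x,y\in X.\tag{2}$$

This is the functoriality of [3], stated for kernels. It is unrelated to statistical consistency. It amounts to three requirements:

- Shrinking the distances within a list of objects lowers no similarity.
- Duplicating an object has no effect.
- A sufficiently remote outlier has no effect.

The first two give (2) for surjective maps. The first and third give it for inclusions, by bringing in the new points from far away. Conversely, (2) implies the third, because a remote outlier can be mapped to any other point.

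A consistent rule is invariant under isometries. The maps to and from a one-point set show that $k_X(x,x)$ is a constant $\kappa$, and hence $|k_X|\le\kappa$. For an infinite set $S$ of finitely supported vectors, define $k_S(x,y)$ as the supremum of $k_F(x,y)$ over finite $F\subset S$ containing $x$ and $y$. This is an increasing limit, so $k_S$ is PSD and (2) remains valid. We write $\phi$ for a feature map of the kernel at hand, so that $k(x,y)=\langle\phi(x),\phi(y)\rangle$.

The **classification problem** can now be stated.

**GIVEN:** A consistent kernel rule $k$.
**QUESTION:** How can $k_X(x,y)$ depend on $X$, $x$ and $y$?

## 3 The Role of Connectivity

In this section we show that a long path must be as good as any other connection with the same longest step. The substitute for transitivity is the following lemma. Let $\mathcal G_{M,N}$ be the graph with layers $L_0,\dots,L_M$ of $N$ vertices each, in which consecutive layers are completely joined.

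**Lemma 1.** *Let $k$ be a PSD kernel on the vertices of $\mathcal G_{M,N}$ with diagonal $\kappa$. Let $|\psi|\le\kappa$, $\varepsilon>0$ and $N\ge2\kappa/\varepsilon$. Suppose that $k\le\psi$ on distinct vertices of the same layer and $k\ge\psi-\varepsilon$ on edges. Then some $v_0\in L_0$ and $v_1\in L_M$ satisfy*

$$k(v_0,v_1)\ge\psi-\varepsilon-2M\sqrt{\kappa\varepsilon}.$$

*Proof.* Let $V_i$ be the mean of $\phi$ over $L_i$. Then $\|V_i\|^2\le\kappa/N+(1-1/N)\psi\le\psi+\varepsilon$ and $\langle V_i,V_{i+1}\rangle\ge\psi-\varepsilon$. Hence $\|V_i-V_{i+1}\|\le2\sqrt\varepsilon$. Since $\|V_0\|\le\sqrt\kappa$, we get $\langle V_0,V_M\rangle\ge\langle V_0,V_1\rangle-2M\sqrt{\kappa\varepsilon}$. The left side is the mean of $k$ over $L_0\times L_M$. $\square$

This already settles the case of general pairwise data, where (1) and Definition 1 apply verbatim.

**Theorem 1.** *Consider rules defined on all finite metric spaces, or on all finite sets with symmetric dissimilarities that vanish exactly on the diagonal and are otherwise positive. The consistent kernel rules are exactly $k_X=h(u_X)$, with $h$ nonnegative and nonincreasing.*

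*Proof.* Let $h(r)$ be the similarity in the two-point space at distance $r$, and let $h(0)=\kappa$. By (2), $h$ is nonincreasing. Let $r=u_X(x,y)>0$. Collapsing $P$ and $Q$ to two points gives $k_X(x,y)\le h(r)$.

For the reverse inequality, take an optimal path $z_0,\dots,z_M$ in (1). Give the edges of $\mathcal G_{M,N}$ length $r$. Give the other pairs their shortest path distance in the metric case, and the largest dissimilarity of $X$ in the general case. By the bound just proved, $k\le h(r)$ on distinct vertices. By (2), $k\ge h(r)$ on edges. The map sending $L_i$ to $z_i$ is a contraction. Lemma 1 with $\varepsilon\to0$ gives $k_X(x,y)\ge h(r)$.

Large equidistant sets show that $h\ge0$. Conversely, $h(u_X)$ is a nonnegative combination of the PSD matrices $\mathbf 1[u_X\le r]$, and it satisfies (2). $\square$

For vectorial data the distances in $\mathcal G_{M,N}$ cannot be prescribed in this way, and the Gaussian kernel shows that the conclusion fails. We will place all vertices at equal distances and replace each edge by a dataset of nearly maximal similarity.

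**Definition 2.** An *$r$-link from $a$ to $b$* is a dataset $\Gamma$ with a splitting into $P\ni a$ and $Q\ni b$ such that

$$\operatorname{dist}(P,Q)\ge r,\qquad\operatorname{dist}(a,Q)\ge2r,\qquad\operatorname{dist}(b,P)\ge2r.$$

For $t\ge(2r)^p$, let $\Psi_r(t)$ be the supremum of $k_\Gamma(a,b)$ over all $r$-links with $|a-b|^p=t$.

Links are glued as follows. Put $\theta=2^{-1/p}\in[\frac12,1)$. Take a finite simple graph without isolated vertices, and orient its edges arbitrarily. Fix $a,b\in\mathbb R^n$ at distance $\ell>0$, and for each edge $E$ choose a link $\Gamma_E\subset\mathbb R^n$ from $a$ to $b$. We use one block of $n$ coordinates for each vertex, and write $[g]_v$ for the vector $g$ placed in block $v$. For $E=(v,w)$ define

$$\iota_E(g)=\theta[b-g]_v+\theta[g-a]_w,\qquad \xi_v=\theta[b-a]_v.\tag{3}$$

The map $\iota_E$ is an isometry that sends $a$ to $\xi_v$ and $b$ to $\xi_w$. Any two of the points $\xi_v$ are at distance $\ell$. Put $Z_E=\iota_E(\Gamma_E)$ and $Z=\bigcup_E Z_E$. We say that $v$ *owns* the image of the part $P$ of $\Gamma_E$, and $w$ owns the image of $Q$. Every point of $Z_E$ other than $\xi_v,\xi_w$ has two nonzero blocks and so determines $E$. Thus owners are well defined.

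**Lemma 2.** *Let $z\in Z_E$ and $z'\in Z_{E'}$. Let $v$ be an end of $E$, and put $\rho=|z-\xi_v|$.*

*(a) $|z|\ge\ell/2$ and $|z|\ge\theta(\ell-\rho)$.*

*(b) If $E'\ne E$ also contains $v$, then $|z-z'|\ge\rho/2$.*

*(c) If $E$ and $E'$ are disjoint, then $|z-z'|^p=|z|^p+|z'|^p$.*

*(d) If $v'$ is not an end of $E$, then $|z-\xi_{v'}|\ge\theta\ell$.*

*(e) If all $\Gamma_E$ are $r$-links and $\ell\ge4r$, then points with different owners are at distance at least $r$. Moreover, $Z$ is an $r$-link between any two of the points $\xi_v$.*

*Proof.* Let $w$ be the other end of $E$ and $\rho'=|z-\xi_w|$. Blocks $v$ and $w$ of $z$ have norms $\theta\rho'$ and $\theta\rho$, and $\rho+\rho'\ge\ell$. This gives (a). In (b), block $w$ of $z'$ is zero. In (c) and (d), the two vectors have disjoint supports.

For (e), a point not owned by a vertex $v$ is at distance at least $2r$ from $\xi_v$, by Definition 2 or by (d). Now let $z,z'$ have different owners. If $E=E'$, use Definition 2. If the edges are disjoint, use (a) and (c). If they share exactly one vertex, it fails to own one of the two points, and (b) applies to that point. Finally, split $Z$ into the points owned by $v$ and the rest. This makes $Z$ an $r$-link from $\xi_v$ to any other $\xi_{v'}$. $\square$

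To make room for a contraction of $Z$ into a given dataset $X$, we attach a fibre to each point of $X$. Introduce new coordinate vectors $e_{x,i}$ for $x\in X$ and $i\in\mathbb N$. Let $H_x$ be the linear span of $e_{x,1},e_{x,2},\dots$, and put $X^\sharp=\bigcup_{x\in X}(x+H_x)$. For $x\ne y$ and $\tau,\sigma>0$ define

$$G_{xy}(\tau,\sigma)=k_{X^\sharp}\big(x+\tau^{1/p}e_{x,i},\ y+\sigma^{1/p}e_{y,j}\big).\tag{4}$$

By symmetry this does not depend on $i$ and $j$. The projection $X^\sharp\to X$ is a contraction, so

$$G_{xy}(\tau,\sigma)\le k_X(x,y).\tag{5}$$

**Lemma 3.** *Let $x\ne y$, $d=|x-y|$, $r=u_X(x,y)$ and $\Delta=\operatorname{diam}X$. If $\tau,\sigma\ge(\Delta/(1-\theta))^p$ and $|\tau-\sigma|\le d^p$, then*

$$G_{xy}(\tau,\sigma)=\Psi_r(d^p+\tau+\sigma).$$

*Proof.* Define

$$\ell^p=d^p+\tau+\sigma,\qquad c=\theta\ell,\qquad\alpha=c^p-\tau,\qquad\beta=c^p-\sigma,\qquad\psi=\Psi_r(\ell^p).$$

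Then $\alpha,\beta\ge0$ and $\alpha+\beta=d^p$. In particular $c\ge\Delta/(1-\theta)$, and so $\ell\ge4\Delta\ge4r$.

(i) *Upper bound.* Split $X$ into $P\ni x$ and $Q\ni y$ at distance at least $r$, and split $X^\sharp$ accordingly. Each of the two points in (4) is at distance at least $\min(\tau,\sigma)^{1/p}\ge2r$ from all other fibres. Every finite subset of $X^\sharp$ containing them is therefore an $r$-link between them. Hence $G_{xy}(\tau,\sigma)\le\psi$.

(ii) *Construction.* Let $x=z_0,\dots,z_m=y$ be an optimal path, and put $M=4m+3$. Given $\varepsilon>0$, choose an $r$-link $\Gamma$ with $|a-b|=\ell$ and $k_\Gamma(a,b)\ge\psi-\varepsilon$. Glue copies of $\Gamma$ along $\mathcal G_{M,N}$, where $N\ge2\kappa/\varepsilon$. By Lemma 2(e), $k_Z(\xi_v,\xi_w)\le\psi$ for all $v\ne w$. By (2), this value is at least $\psi-\varepsilon$ on edges. Lemma 1 gives $v_0\in L_0$ and $v_1\in L_M$ with

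$$k_Z(\xi_{v_0},\xi_{v_1})\ge\psi-\varepsilon-2M\sqrt{\kappa\varepsilon}.\tag{6}$$

If the owner of $z\in Z$ lies in $L_i$, put $\pi(z)=z_{\lfloor i/4\rfloor}$. Define

$$A(z)=\big(\tau^{1/p}-|z-\xi_{v_0}|\big)_+,\qquad B(z)=\big(\sigma^{1/p}-|z-\xi_{v_1}|\big)_+,$$

$$f(z)=\pi(z)+A(z)\,e_{x,1}+B(z)\,e_{y,1}.$$

Since $\tau,\sigma\le c^p$, Lemma 2(d) shows that $A$ vanishes on $Z_E$ unless $v_0\in E$, and $B$ vanishes on $Z_E$ unless $v_1\in E$. In these two cases $\pi$ equals $x$ and $y$, respectively. So $f$ maps $Z$ into $X^\sharp$, and it sends $\xi_{v_0},\xi_{v_1}$ to the two points in (4). We claim that $f$ is a contraction. Let $z\in Z_E$ and $z'\in Z_{E'}$.

(iii) *The edges are equal or share a vertex.* If one of them contains $v_0$, both lie within $L_0\cup L_1\cup L_2$. Then $\pi=x$ and $B=0$ at both points, so $|f(z)-f(z')|=|A(z)-A(z')|\le|z-z'|$. The same argument applies to $v_1$.

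Otherwise $f=\pi$ at both points. The layers of their owners differ by at most two, so their images are equal or consecutive on the path. If the images differ, so do the owners, and $|z-z'|\ge r\ge|f(z)-f(z')|$.

(iv) *The edges are disjoint.* Put $R(z)=|z|^p-A(z)^p-B(z)^p$. By Lemma 2(c), it suffices to prove

$$R(z)+R(z')\ge|\pi(z)-\pi(z')|^p.\tag{7}$$

If $A(z)=B(z)=0$, then $R(z)\ge(\ell/2)^p\ge\Delta^p$. Suppose next that $A(z)>0$, and let $\rho=|z-\xi_{v_0}|$. On the interval $0\le\rho\le\tau^{1/p}$ we have

$$\big((\tau^{1/p}-\rho)^p+\alpha\big)^{1/p}\le c-\theta\rho.$$

Indeed, the left side is convex in $\rho$ and the right side is affine. They agree at $\rho=0$, and at the other end $\alpha^{1/p}\le\Delta\le(1-\theta)c\le c-\theta\tau^{1/p}$. The right side is at most $|z|$ by Lemma 2(a), so $R(z)\ge\alpha$. Likewise, $B(z)>0$ implies $R(z)\ge\beta$.

Thus $R\ge0$ everywhere, and (7) holds if $A$ and $B$ both vanish at one of the two points. In the remaining case, disjointness forces one edge to contain $v_0$ and the other $v_1$. The right side of (7) is then $d^p=\alpha+\beta$, and (7) holds again.

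Hence $f$ is a contraction, and $G_{xy}(\tau,\sigma)$ is at least the right side of (6). As $M$ does not depend on $\varepsilon$, we may let $\varepsilon\to0$. $\square$

## 4 Classification Results

Lemma 3 determines the kernel far out in the fibres. We now carry this information back to the dataset. We use three classical facts.

**Lemma 4.** *(a) (Bernstein–Widder [17, Ch. VI].) Let $F$ be bounded on $(t_0,\infty)$, and let $F(t_0+\tau+\sigma)$ be a PSD kernel in $\tau,\sigma>0$. Then $F(t)=\int e^{-st}d\mu(s)$ for $t>t_0$, with a positive measure $\mu$ on $[0,\infty)$. A measure is determined by its Laplace transform on any half-line where the transform is finite.*

*(b) (Hamburger [17, Ch. III].) If $(m_j)_{j\ge0}$ is bounded and $(m_{i+j})$ is PSD, then $m_j=\int\lambda^jd\nu(\lambda)$ for a finite positive measure $\nu$ on $[-1,1]$.*

*(c) (Schoenberg [16].) For $p\le2$ and $s\ge0$, the kernel $e^{-s|x-y|^p}$ is PSD.*

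Part (a) is usually stated for continuous $F$. Here continuity follows from boundedness and midpoint convexity. In both (a) and (b), boundedness gives the restriction on the support.

**Kernels.** Fix a consistent rule $k$, and put $\Phi_0(t)=k_{\mathbb R}(0,t^{1/p})$ for $t>0$.

**Lemma 5.** *For each $r>0$ there is a function $\Phi_r:(r^p,\infty)\to[-\kappa,\kappa]$, equal to $\Psi_r$ for all large arguments, with the following property. For every dataset $X$ there are vectors $U_x(\tau)$ in a Hilbert space, for $x\in X$ and $\tau>0$, such that*

$$\langle U_x(\tau),U_y(\sigma)\rangle=\Phi_{u_X(x,y)}\big(|x-y|^p+\tau+\sigma\big).\tag{8}$$

*For $x\ne y$, this number equals $G_{xy}(\tau,\sigma)$.*

*Proof.* Let $z\ne z'$ lie in the same fibre. The set $X^\sharp$ contains the line through them, and the distance from $z$ is a contraction $X^\sharp\to\mathbb R$. Therefore $k_{X^\sharp}(z,z')=\Phi_0(|z-z'|^p)$.

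In particular, the vectors $\phi(x+\tau^{1/p}e_{x,i})$, $i\in\mathbb N$, have equal norms and equal pairwise inner products. Their means over $i\le N$ form a Cauchy sequence. Call its limit $U_x(\tau)$. Then

$$\langle U_x(\tau),U_x(\sigma)\rangle=\Phi_0(\tau+\sigma),\qquad\langle U_x(\tau),U_y(\sigma)\rangle=G_{xy}(\tau,\sigma)\quad(x\ne y).$$

By Lemma 4(a), $\Phi_0$ is the Laplace transform of a measure $\mu_0$, which is finite because $\Phi_0$ is bounded. The functions $s\mapsto e^{-\tau s}$ in $L^2(\mu_0)$ thus have the same inner products as the vectors $U_x(\tau)$. Sending the former to the latter defines a linear isometry on their closed span. These functions depend holomorphically on $\tau$ for $\operatorname{Re}\tau>0$. It follows that $G_{xy}$ is real analytic on $(0,\infty)^2$.

By Lemma 3, $(\partial_\tau-\partial_\sigma)G_{xy}$ vanishes on an open set, and hence everywhere. So $G_{xy}$ is an analytic function of $t=|x-y|^p+\tau+\sigma$ alone, and it equals $\Psi_{u_X(x,y)}(t)$ for large $t$. Define $\Phi_r$ as this function for the two-point dataset at distance $r$. Since $|x-y|\ge u_X(x,y)$, the identity theorem gives (8) for every dataset. $\square$

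**Lemma 6.** *For $r>0$ we have $\Phi_r(t)=\int e^{-st}d\mu_r(s)$, where $\mu_r$ is a positive measure on $[0,\infty)$ of mass at most $\kappa$. If $r<r'$, then $\mu_r\ge\mu_{r'}$.*

*Proof.* Let $S_N$ be the simplex with $N$ vertices $\theta re_i$, whose sides have length $r$. Average (8) over $x,y\in S_N$ and let $N\to\infty$. This shows that $\Phi_r(r^p+\tau+\sigma)$ is PSD, and Lemma 4(a) provides $\mu_r$.

Now let $r<r'$. Take two stars with $N$ leaves each, and join their centres by an edge. We glue links along this tree with $\ell=4r'$. Each link is a finite subset of $[0,\ell]$ that contains both ends and is split at a gap centred at $\ell/2$. This gap has length $r'$ on the joining edge and length $r$ on the other edges. All remaining gaps have length at most $r$.

By Lemma 2(a)–(c), points with different owners are at distance at least $\ell/4=r'$ unless they lie in a common $Z_E$. Consequently, $u_Z$ equals $r$ between leaves of the same star and $r'$ between leaves of different stars.

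Let $W(\tau)$ be the mean of the vectors $U(\tau)$ over the leaves of the first star, minus their mean over the leaves of the second. By (8),

$$\langle W(\tau),W(\sigma)\rangle\longrightarrow2(\Phi_r-\Phi_{r'})(\ell^p+\tau+\sigma)\qquad(N\to\infty).$$

By Lemma 4(a), $\Phi_r-\Phi_{r'}$ is the transform of a positive measure on the half-line $(\ell^p,\infty)$. Uniqueness gives $\mu_r\ge\mu_{r'}$.

Finally, given $t>0$, choose $0<r_0<r$ with $r_0^p<t$. Then $\int e^{-st}d\mu_r\le\Phi_{r_0}(t)\le\kappa$. Letting $t\to0$ bounds the mass. $\square$

From now on, $\Phi_r$ denotes the transform of $\mu_r$ on all of $[0,\infty)$. These lemmas lead to the main result.

**Theorem 2.** *The consistent kernel rules on $\ell_p$ data are exactly those of the form*

$$k_X(x,x)=\kappa,\qquad k_X(x,y)=\int_{[0,\infty)}e^{-s|x-y|^p}\,d\mu_{u_X(x,y)}(s)\quad(x\ne y).\tag{9}$$

*Here $(\mu_r)_{r>0}$ is a nonincreasing family of positive measures of mass at most $\kappa$, all concentrated at $s=0$ if $p>2$. The rule determines the family.*

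*Proof.* Let $k$ be consistent. Let $x\ne y$, $d=|x-y|$ and $r=u_X(x,y)$.

(i) *Lower bound.* Letting $\tau,\sigma\to0$ in (5) and (8) gives

$$k_X(x,y)\ge\Phi_r(d^p).\tag{10}$$

Since $k$ is not assumed continuous, equality needs a further argument. We use Cartesian powers of $X$.

(ii) *Equality in high powers.* For $w\in\{x,y\}^j$, let $\bar w$ arise by exchanging $x$ and $y$ in every place. Then $|w-\bar w|^p=jd^p$. Also $u_{X^j}(w,\bar w)=r$: project to one factor for the lower bound, and change one place at a time for the upper bound.

Split $X$ into $P\ni x$ and $Q\ni y$ at distance at least $r$. For $z\in X^j$, let $h(z)$ count the places in which $z$ and $w$ lie on different sides. Then $h(w)=0$, $h(\bar w)=j$ and $|z-z'|^p\ge r^p|h(z)-h(z')|$. For $j\ge2^{p+1}$, the splitting into $h\le j/2$ and $h>j/2$ makes $X^j$ an $r$-link from $w$ to $\bar w$. Hence $k_{X^j}(w,\bar w)\le\Psi_r(jd^p)$. By Lemma 5, and by (10) applied to $X^j$,

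$$k_{X^j}(w,\bar w)=\Phi_r(jd^p)\qquad\text{for all large }j\text{ and all }w.\tag{11}$$

(iii) *Descent to $X$.* Let $m_j$ be the mean of $k_{X^j}(w,\bar w)$ over $w\in\{x,y\}^j$, and let $m_0=\kappa$. Note that $m_1=k_X(x,y)$.

For a finite index set $I$, a word $w\in\{x,y\}^I$ and a subset $J\subset I$, let $w^J$ arise by exchanging $x$ and $y$ in the places of $J$. The mean over $w$ of $k_{X^I}(w^J,w^{J'})$ is $m_{|J\triangle J'|}$. This holds because $X^I$ projects onto $X^{J\triangle J'}$ and contains a copy of it through the two words. Thus $m_{|J\triangle J'|}$ is a PSD kernel on finite subsets of $\mathbb N$.

Take $N$ sets of each size up to a fixed bound, all pairwise disjoint. Average the features over the sets of each size, and let $N\to\infty$. This shows that $(m_{i+j})$ is PSD. By Lemma 4(b), the $m_j$ are the moments of a measure $\nu$ on $[-1,1]$.

Let $\nu'$ be the image of $\mu_r$ under $s\mapsto e^{-sd^p}$. By (11), the moments of $\nu$ and $\nu'$ agree from some order $j_0$ on. The Weierstrass approximation theorem gives $\lambda^{j_0}(\nu-\nu')=0$, so the two measures agree away from $0$. Their first moments therefore agree. This says $k_X(x,y)=\Phi_r(d^p)$, which is (9).

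(iv) *The case $p>2$.* Consider the dataset $\{-\eta,0,\eta\}\times S_N$ with $0<\eta\le r$. Points over different vertices of $S_N$ have path-based distance $r$. Give the three copies of $S_N$ the weights $1/N$, $-2/N$ and $1/N$. Positive semidefiniteness and $N\to\infty$ yield

$$6\Phi_r(r^p)-8\Phi_r(r^p+\eta^p)+2\Phi_r(r^p+2^p\eta^p)\ge0.$$

Dividing by $\eta^p$ and letting $\eta\to0$ gives $(2^{p+1}-8)\Phi_r'(r^p)\ge0$. Since $\Phi_r'(r^p)=-\int se^{-sr^p}d\mu_r$, the measure $\mu_r$ is concentrated at $0$.

(v) *Converse and uniqueness.* Let a family as in the theorem be given. Let $r_1<\dots<r_m$ be the positive values of $u_X$, and read $\mu_{r_{m+1}}$ as $0$. Then (9) equals

$$\big(\kappa-\mu_{r_1}([0,\infty))\big)\mathbf 1[x=y]+\sum_{i=1}^m\mathbf 1[u_X(x,y)\le r_i]\int e^{-s|x-y|^p}\,d(\mu_{r_i}-\mu_{r_{i+1}})(s).$$

This is PSD by Lemma 4(c) and the Schur product theorem. It is consistent because contractions increase neither $|x-y|$ nor $u$. Finally, every $d\ge r$ occurs as the distance of a pair with $u=r$ in some dataset on the line. So the rule determines the transform of $\mu_r$ on $[r^p,\infty)$, and hence $\mu_r$. $\square$

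**Effective dissimilarities.** The connectivity kernel is obtained by centring a matrix of squared Euclidean distances, and these may be unbounded. A *distance rule* assigns to every dataset $X$ the matrix $D_X$ of squared distances of some map from $X$ into a Euclidean space. It is *consistent* if $D_Y(f(x),f(y))\le D_X(x,y)$ for all contractions. In that case $e^{-\lambda D}$ is a consistent kernel rule for every $\lambda>0$.

A function on $(0,\infty)$ is *completely monotone* if it is the Laplace transform of a positive measure on $[0,\infty)$. It is a *Bernstein function* if it is nonnegative and has a completely monotone derivative. Both classes are closed under finite pointwise limits [14]. Bernstein functions extend continuously to $0$.

**Theorem 3.** *The consistent distance rules are exactly*

$$D_X(x,y)=F_{u_X(x,y)}\big(|x-y|^p\big)\qquad(x\ne y),$$

*where each $F_r$ is a Bernstein function, constant if $p>2$, and $F_{r'}-F_r$ is completely monotone for $r<r'$.*

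*Proof.* Apply Theorem 2 to $e^{-\lambda D}$, and call the resulting transforms $\Phi_r^{(\lambda)}$. They take values in $(0,1]$. Datasets on the line show that $\Phi_r^{(\lambda)}=(\Phi_r^{(1)})^\lambda$ on $[r^p,\infty)$. By analyticity this holds on $(0,\infty)$. Put $F_r=-\log\Phi_r^{(1)}$, which is constant if $p>2$. Then

$$F_r=\lim_{\lambda\to0}\frac{1-\Phi_r^{(\lambda)}}{\lambda},\qquad F_{r'}-F_r=\lim_{\lambda\to0}\frac{\Phi_r^{(\lambda)}-\Phi_{r'}^{(\lambda)}}{\lambda}.$$

The first quotient is a Bernstein function and the second is completely monotone. The limits inherit these properties.

Conversely, the formula is nonnegative and nondecreasing in $u$ and in $|x-y|$, so it is consistent. With $r_i$ as above and $t=|x-y|^p$,

$$D_X(x,y)=F_{r_m}(t)-\sum_{i<m}\mathbf 1[u_X(x,y)\le r_i]\,(F_{r_{i+1}}-F_{r_i})(t)-F_{r_1}(0)\,\mathbf 1[x=y].$$

Every Bernstein function is a positive mixture of $1$, $t$ and the functions $1-e^{-st}$ [14]. By Lemma 4(c), the first term is therefore negative semidefinite on vectors with sum zero. The subtracted terms are PSD. A symmetric matrix with zero diagonal that is negative semidefinite on such vectors consists of squared Euclidean distances [16]. $\square$

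**Rules without a width parameter.** We call a distance rule *scale-equivariant* if $D_{\lambda X}(\lambda x,\lambda y)=\lambda^2D_X(x,y)$ for all $\lambda>0$. This means that the feature vectors scale with the data.

**Theorem 4.** *On Euclidean data, the consistent scale-equivariant distance rules are exactly*

$$D_X(x,y)=a\,|x-y|^2+b\,u_X(x,y)^2,\qquad a,b\ge0.$$

*Proof.* Put $F=F_1$ in Theorem 3. Equivariance gives $F_r(t)=r^2F(t/r^2)$ for $t\ge r^2$, and by analyticity for all $t>0$. For $\rho>1$, the function $(\rho F(t/\rho)-F(t))/(\rho-1)$ is therefore nonincreasing in $t$. So is its limit $F(t)-tF'(t)$ as $\rho\to1$, which means $F''\ge0$. Bernstein functions are concave, so $F(t)=at+b$. Conversely, $F_r(t)=at+br^2$ satisfies the conditions of Theorem 3. $\square$

Running $K$-means on the features gives ordinary $K$-means when $b=0$. When $a=0$, it gives the method of [9] applied to squared Euclidean input dissimilarities.

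**Rules that make elongated structures compact.** Let $\eta_m$ be the value of $D$ between the ends of the dataset of $m+1$ equally spaced points on a unit segment. The aim of [9] requires at least that $\eta_m\to0$. Under this condition we do not need high dimensions.

**Theorem 5.** *Fix $n\ge3$. Let $D$ be a consistent distance rule defined only on datasets in $\mathbb R^n$, and suppose that $\eta_m\to0$. Then $D_X=g(u_X)$ for a nondecreasing function $g$.*

*Proof.* Let $g(r)$ be the value of $D$ on two points at distance $r$, and let $g(0)=0$. Let $r=u_X(x,y)>0$, with optimal path $z_0,\dots,z_M$. Collapsing $P$ and $Q$ gives $D_X(x,y)\ge g(r)$.

Given $\varepsilon>0$, take $N\ge2/\varepsilon$. Draw $\mathcal G_{M,N}$ in $\mathbb R^3$ with straight edges that meet only in common ends, for instance with the vertices on the moment curve. Enlarge the drawing, and delete an open piece of length $r$ from the middle of each edge. One star remains around each vertex. If the drawing is large enough, stars of adjacent vertices are at distance $r$, and all other pairs of stars are at distance at least $\operatorname{diam}X$.

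Let the integer $J$ bound the lengths of all arms of the stars. Divide each arm into $Jm$ equal steps, and let $Z$ be the set of division points, including the ends. Distinct vertices have $D_Z\ge g(r)$. The triangle inequality for $\sqrt{D_Z}$ shows that adjacent vertices have

$$\sqrt{D_Z}\le\sqrt{g(r)}+2J\sqrt{\eta_m}.$$

For large $m$, Lemma 1 therefore applies to $e^{-D_Z}$ with $\kappa=1$ and $\psi=e^{-g(r)}$. Sending the stars of layer $L_i$ to $z_i$ is a contraction $Z\to X$. Letting $\varepsilon\to0$ gives $D_X(x,y)\le g(r)$. $\square$

## 5 Examples

We first locate the standard methods in Theorem 2. The Gaussian affinity of spectral clustering has $\mu_r=\delta_s$ for all $r$. Single linkage at threshold $r_0$ has $\mu_r=\delta_0$ for $r\le r_0$ and $\mu_r=0$ otherwise. The product of these two kernels is a Gaussian restricted to the single linkage clusters. Part (v) of the proof shows that such products, together with the identity matrix, generate all consistent kernels.

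Next we consider softened path distances. For $1<q<\infty$, the power-weighted distance $\min\big(\sum_i|z_i-z_{i+1}|^q\big)^{1/q}$ (see [10]) never increases under contractions. The pair $(0,4)$ has distance $4$ and path-based distance $2$ in both $\{0,2,4\}$ and $\{0,2,3,4\}$, but its power-weighted distances differ. By Theorem 2, no strictly decreasing function of this distance is a Mercer kernel on all datasets. The same example applies to the distance of [4].

The sensitivity to bridges noted in [9] thus cannot be removed by a better consistent kernel that still uses the other data points. For a pair at a given distance, a long thin detour and a short wide connection yield the same similarity whenever their longest steps agree.

Finally, two examples mark the limits of the results. If (2) is required only for injective maps, a rule may count objects. For instance, let $k_X(x,y)=1$ if $x=y$ or if $x$ and $y$ share a single linkage cluster with at least three points at a fixed threshold, and let it be $0$ otherwise. This rule is PSD and respects injective contractions, but it is not of the form (9). Also, Theorem 5 fails on the line. There the sum of the squared gaps between $x$ and $y$ is a consistent distance rule with $\eta_m=1/m$.

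## 6 Conclusion

We have classified the consistent data-dependent Mercer kernels on Euclidean data, on $\ell_p$ data and on general pairwise data. In every case the rest of the dataset acts only through the path-based distance. On Euclidean data, Gaussian kernels and single linkage generate all such kernels. Scale equivariance leaves the linear kernel and the connectivity kernel, and the demand that elongated structures become compact leaves only functions of the path-based distance. A Mercer kernel that works in all dimensions and responds to the length or thickness of a bridge must therefore violate one of the three requirements of Section 2. The full classification in a fixed dimension remains open, as does the classification of rules that count objects.
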